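# The information in a control function in panel data: three sharp variance bounds and estimators that attain them

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a fixed-effects panel model with a linear structural equation, an unknown nonlinear reduced form and a linear control function. Avila Márquez (2025) proves that the Orthogonal Super Learner Control Function (SLCF) estimator of the slope $\beta$ is asymptotically normal when the first stage is learned at rate $o(N^{-1/4})$, and leaves the control function coefficient $\rho$ open. We find the smallest asymptotic variance attainable locally uniformly, and we give estimators that attain it. For a first stage of Hölder smoothness $s$ in $d$ variables, this variance takes three values, with steps at $s=d/4$ and $s=d/2$. Only the last value is the semiparametric efficiency bound. The middle value is what a learner of rate $o(N^{-1/4})$ delivers, jointly for $\beta$ and $\rho$. The first concerns $\beta$ alone and needs neither a learner nor smoothness. All three improve on the optimal-instrument bound, and hence on the SLCF variance, by factors that can be arbitrarily large.

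## 1 Introduction

Fixed effects remove time-invariant confounders from a panel, and an instrument deals with confounders that vary over time. To let the instrument act nonlinearly, Avila Márquez (2025) considers, for $i\le N$ and $t\le T$,

$$
\begin{aligned}
y_{it}&=x_{1it}\beta_1+\tilde x_{it}'\beta_2+\alpha_{i,y}+\varepsilon_{it},\\
x_{1it}&=g_o(w_{it})+\alpha_{i,1x}+u_{it},\qquad
\varepsilon_{it}=\rho u_{it}+\omega_{it}.
\end{aligned}\tag{1}
$$

Here $w_{it}=(\tilde x_{it}',z_{it}')'$ collects $d$ covariates and instruments, and $g_o$ is unknown. The error $u_{it}$ has mean zero given the individual's effects and history of $w_{it}$. The error $\omega_{it}$ has mean zero given these and the history of $u_{it}$.

Theorem 2 of that paper states that the Orthogonal SLCF estimator of $\beta=(\beta_1,\beta_2')'$ is asymptotically normal, with a sandwich variance $\Sigma_o$, if the first-stage error is $o(N^{-1/4})$. The estimator is numerically an instrumental variables (IV) estimator. For such estimators the rate condition is known to be unnecessary, and reweighting reduces the variance to the optimal-instrument bound $V_0$ of Chamberlain (1987); see Chen, Chen and Lewis (2020). This bound uses only the exogeneity of the instruments. The last equation of (1) plays no part in it.

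We determine how much more the full model yields. The answer depends on what is known about the first stage.

| Knowledge of the first stage | Estimable at rate $\sqrt N$ | Optimal variance |
|---|---|---|
| $s<d/4$, and any available learner is slower than $N^{-1/4}$ | $\beta$ only | $V_1$ |
| $s<d/2$, and either $s>d/4$ or a learner is faster than $N^{-1/4}$ | $\beta$ and $\rho$ | $V_2$ |
| $s>d/2$ | $\beta$ and $\rho$ | $V_3$ |

The blocks for $\beta$ satisfy

$$\Sigma_o\succeq V_0\succeq V_1\succeq[V_2]_{\beta\beta}\succeq[V_3]_{\beta\beta}.\tag{2}$$

We make three contributions. First, under the original rate condition we obtain joint normality for $(\beta,\rho)$ with the variance $V_2$. Second, we reach $V_2$ without a learner as soon as $s>d/4$, although smoothness guarantees the rate $o(N^{-1/4})$ only for $s>d/2$. We reach $V_1$ with no smoothness, and $V_3$ for $s>d/2$. No smoothness of the design density or the conditional variances is needed. Third, we prove that each entry of the table is the exact local minimax variance. Thus, below $d/2$, the parametric rate survives but the efficiency bound generally gives the wrong constant.

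Section 2 reviews related work and Section 3 gives the setup. Section 4 defines the bounds, Section 5 the estimators, and Section 6 states the theorems. Section 7 compares the variances and Section 8 concludes. The longer proofs are in the Appendix.

## 2 Other related literature

Estimated optimal instruments are studied by Newey (1990). Machine learning versions include Chen, Chen and Lewis (2020) and Scheidegger, Guo and Bühlmann (2025). Baiardi et al. (2026) treat debiased IV estimation in panels, and Meng (2026) treats clustered data with weak instruments. These methods rest on instrument exogeneity and do not use a control function restriction.

The matrix $V_3$ is an instance of the bound of Ai and Chen (2012) for sequential moment restrictions. Our estimators use two known devices. One is GMM with a growing set of moments (Donald, Imbens and Newey, 2003). The other is partialling out an undersmoothed series (Donald and Newey, 1994; Baltagi and Li, 2002; Cattaneo, Jansson and Newey, 2018), which is known to give the parametric rate in partially linear models for $s>d/4$. Normality of some estimator of $\rho$ under the rate condition also follows from standard arguments (Chernozhukov et al., 2018). The optimal variance does not.

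Ritov and Bickel (1990) and Robins and Ritov (1997) show that information bounds can be unattainable. Robins et al. (2009) find smoothness thresholds for the parametric rate by perturbing two nuisance functions with common random signs, and we borrow that idea. Treating a learner as a given function with a known error comes from Balakrishnan, Kennedy and Wasserman (2023); see also Gu (2026). These results concern consistency and rates, whereas ours concern the constant.

Closest in spirit are Young and Shah (2024). They note that efficient scores require additional nuisance functions, and they minimize the variance over scores that avoid them. Our class $\mathcal M_2$ is the analogue of their class. Theorem 2 identifies when such a restricted optimum is optimal among all estimators.

## 3 The setup

Fix $T\ge2$, and let $R$ be a $(T-1)\times T$ matrix of full row rank whose rows sum to zero. First differences are one example. Taking $RR'=I$ is equivalent to the within transformation.

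We drop the index $i$. Put $W=(w_1,\dots,w_T)$ and $X=(x_{1,1},\dots,x_{1,T})'$, and write $\tau f(W)=R(f(w_1),\dots,f(w_T))'$. Let $y,x,\tilde x,\varepsilon,u,\omega$ be the stacked variables multiplied by $R$, and let $g=\tau g_o$. Model (1) implies

$$
\begin{gathered}
y=x\beta_1+\tilde x\beta_2+\varepsilon,\qquad x=g(W)+u,\qquad\varepsilon=\rho u+\omega,\\
\mathbb E[u\mid W]=0,\qquad\mathbb E[\omega\mid X,W]=0 .
\end{gathered}\tag{3}
$$

Put $\theta=(\beta',\rho)'$, $Z=[g,\tilde x]$ and $H=[x,\tilde x,u]$. Let $\Sigma_u=\operatorname{Var}(u\mid W)$ and $\Sigma_\omega=\operatorname{Var}(\omega\mid X,W)$. Fix $M>1$.

**Assumption 1.** The $O_i=(y_i,X_i,W_i)$ are i.i.d. and satisfy (3), with $W\in[0,1]^{dT}$ and $|y|,|X|,|\theta|\le M$. Moreover $\Sigma_u,\Sigma_\omega\succeq I/M$, and $\mathbb E[Z'Z]$ is nonsingular.

Boundedness and relevance are as in Avila Márquez (2025). We take the panel to be balanced and add a lower bound on the conditional variances. We allow arbitrary heteroskedasticity and serial dependence.

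The remaining assumptions are used only where stated.

**Assumption 2.** The Hölder norm of $g_o$ satisfies $\|g_o\|_{C^s}\le M$, where $s>0$.

**Assumption 3.** $W$ has a density with values in $[1/M,M]$.

**Assumption 4.** The individuals are split into a fixed number of folds. For each fold $b$, a learner $\hat g_b$ trained on the other folds satisfies $\|\hat g_b-g\|_{L^2}=o_p(N^{-1/4})$.

Assumption 4 is the rate condition of the original theorem. We scale all estimators, including the SLCF estimator, by $\sqrt N$.

## 4 Identification

The equation $\mathbb E[Z'\varepsilon]=0$ identifies $\beta$, and $\mathbb E[u'\omega]=0$ then identifies $\rho$. Many other moments are available.

### 4.1 Classes of orthogonal scores

Let $\mathcal L\subset L^2$ be the Hilbert space of variables $a(X,W)'\omega+b(W)'u$ with square-integrable coefficients. Let $\mathcal G$ be the $L^2$ closure of $\{\tau f:f\text{ bounded}\}$, and let $\Pi$ be the projection on $\mathcal G$. Define

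$$
\begin{aligned}
\mathcal M_0&=\{c(W)'\varepsilon\},\\
\mathcal M_1&=\{c(W)'\varepsilon+\omega'A(W)u:\ A'=-A\},\\
\mathcal M_2&=\{c(W)'\varepsilon+\omega'A(W)u\},\\
\mathcal M_3&=\{a(X,W)'\omega+b(W)'u:\ \Pi(b-\rho a)=0\}.
\end{aligned}
$$

The class $\mathcal M_0$ contains the IV moments. The class $\mathcal M_3$ contains all moments in $\mathcal L$ that are Neyman orthogonal with respect to $g$. Its defining constraint involves the unknown law of $(X,W)$, while those of the two intermediate classes do not.

If $g$ is replaced by $g+\Delta$, a score in $\mathcal M_2$ has mean

$$\mathbb E[c'\varepsilon+(\omega+\rho\Delta)'A(u-\Delta)]=-\rho\,\mathbb E[\Delta'A\Delta].$$

This is of second order, and it vanishes when $A$ is skew-symmetric. In that case

$$\varepsilon'Ax=(Ag)'\varepsilon+\omega'Au,\tag{4}$$

so the moments in $\mathcal M_1$ can be written without $g$. They go beyond IV when $T\ge3$.

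### 4.2 Information matrices

Let $S=H'\Sigma_\omega^{-1}\omega$. For $\psi=a'\omega+b'u$ we have $\mathbb E[\psi S']=\mathbb E[a'H]$. Let $\mathcal I_k$ be the variance matrix of the coordinatewise projection of $S$ on $\mathcal M_k$.

**Proposition 1.** *Under Assumption 1, $\mathcal M_0\subset\mathcal M_1\subset\mathcal M_2\subset\mathcal M_3$ are closed. The matrices $\mathcal I_2$ and $\mathcal I_3$ are positive definite. The matrices $\mathcal I_0$ and $\mathcal I_1$ have a positive definite block for $\beta$ and vanish elsewhere.*

*Proof.* A score $\psi\in\mathcal M_2$ has $a=c+Au$ and $b=\rho c$. Hence $\mathbb E[b-\rho a\mid W]=0$, which gives the last inclusion. Since $a'\omega$ and $b'u$ are conditionally uncorrelated,

$$\mathbb E[\psi^2\mid W]\ge M^{-2}(|c|^2+|A|^2).\tag{5}$$

The reverse inequality holds with another constant, so $\mathcal M_0,\mathcal M_1,\mathcal M_2$ are closed. The space $\mathcal M_3$ is the kernel of a bounded operator.

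Write $v=(v_\beta',v_\rho)'$. Then $\mathcal I_kv=0$ if and only if $\mathbb E[a'H]v=0$ throughout $\mathcal M_k$. The choice $a=Zv_\beta$ forces $v_\beta=0$. For $k\ge2$, the choice $a=u$ then forces $v_\rho=0$. For $k\le1$, the last entry of $\mathbb E[a'H]$ is $\mathbb E[u'Au]=0$. ∎

Put $V_k=\mathcal I_k^{-1}$ for $k=2,3$. For $k=0,1$, let $V_k$ be the inverse of the block for $\beta$. In particular $V_0^{-1}=\mathbb E[Z'\operatorname{Var}(\varepsilon\mid W)^{-1}Z]$. For a contrast $\pi'\theta$ define

$$\sigma_k(\pi)=\sup\{\pi'v:\ v'\mathcal I_kv\le1\}.$$

Then $\sigma_k^2(\pi)$ is the variance that $V_k$ assigns to the contrast. It is infinite if $k\le1$ and $\pi_\rho\ne0$.

We also need a dual description. Every element of $\mathcal L$ can be written as

$$n_{\lambda,\nu}=(\nu-\rho\lambda)'\Sigma_\omega^{-1}\omega+\lambda'\Sigma_u^{-1}u,\qquad\lambda=\lambda(W),\quad\nu=\nu(X,W).$$

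A *step function* is a function that is constant on the cubes of some dyadic partition. Define three sets.

- $\mathcal N_1$ consists of the $n_{\lambda,\nu}$ in which $\lambda$ is a step function and $\nu=\nu_0+\Gamma\Sigma_u^{-1}u$. Here $\Gamma(W)$ is a symmetric-matrix step function, and $\nu_0$ is bounded with $\mathbb E[\nu_0\mid W]=0$ and $\mathbb E[\nu_0u'\mid W]=0$.
- $\mathcal N_2$ is the subset with $\Gamma=0$.
- $\mathcal N_3$ consists of the $n_{\tau f,0}$. We may let $f$ range either over step functions or over smooth functions.

**Proposition 2.** *Under Assumption 1, for $k=1,2,3$,*

$$v'\mathcal I_kv=\sup_{\psi\in\mathcal M_k}\{2\mathbb E[\psi S'v]-\mathbb E\psi^2\}=\inf_{n\in\mathcal N_k}\mathbb E(v'S+n)^2.\tag{6}$$

*Proof.* It suffices to show that $\mathcal N_k$ is a dense subset of the orthogonal complement of $\mathcal M_k$ in $\mathcal L$. We have

$$\mathbb E[n_{\lambda,\nu}(a'\omega+b'u)]=\mathbb E[a'\nu+(b-\rho a)'\lambda].\tag{7}$$

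So $\mathcal M_3$ is the complement of the closed space $\{n_{\lambda,0}:\lambda\in\mathcal G\}$.

On $\mathcal M_2$, the right side of (7) equals $\mathbb E[c'\nu+\nu'Au]$. The complement of $\mathcal M_2$ is therefore given by $\mathbb E[\nu\mid W]=0$ and $\mathbb E[\nu u'\mid W]=0$. That of $\mathcal M_1$ is given by $\mathbb E[\nu\mid W]=0$ and symmetry of $\Gamma=\mathbb E[\nu u'\mid W]$.

Step functions and smooth functions are dense in $L^2$. To approximate $\nu_0$, truncate it and subtract its linear regression on $(1,u)$ given $W$. The result is bounded by Assumption 1. ∎

## 5 Efficient control function estimation

Let $\mathcal D$ be the finest dyadic partition of $[0,1]^{dT}$ into at most $\log N$ equal cubes. Let $\mathcal D'$ be the analogous partition for $(X,W)$, with $X$ mapped into the unit cube by a fixed strictly increasing function of each coordinate.

Take the finest dyadic partition of $[0,1]^d$ into $K\le Ne^{-\sqrt{\log N}}$ equal cubes. Let $p(w)$ be a basis of the piecewise polynomials of degree at most $d$ on it. Put $\varepsilon_i(\beta)=y_i-[x_i,\tilde x_i]\beta$.

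**First step.** Form a vector $m_i(\theta)$ containing $1_D(W_i)\varepsilon_i(\beta)$ for all $D\in\mathcal D$, together with one of the following groups.

*Level 1.* The entries of $1_D(W_i)\{\varepsilon_i(\beta)x_i'-x_i\varepsilon_i(\beta)'\}$. At this level the parameter is $\beta$ alone.

*Level 2.* The entries of $1_D(W_i)\{\varepsilon_i(\beta)-\rho\hat u_i\}\hat u_i'$. There are two choices of residual:

- The *learner residual* is $\hat u_i=x_i-\hat g_b(W_i)$ for $i$ in fold $b$.
- The *series residual* comes from regressing each coordinate of $x_i$ on $p(w_{i1}),\dots,p(w_{iT})$, separately in each $D$ and without sample splitting.

*Level 3.* The scalars

$$(b^\perp_i)'x_i^\perp\qquad\text{and}\qquad(a_i^\perp)'\{\varepsilon(\beta)-\rho x\}_i^\perp .$$

Here $b=1_D(W)e_j$ and $a=1_{D'}(X,W)e_j$ range over $D\in\mathcal D$, $D'\in\mathcal D'$ and the coordinate vectors $e_j$. The symbol $\perp$ denotes the residual from the stacked least squares regression on $\tau p$.

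**Second step.** The mean $\bar m(\theta)$ is affine in $\theta$, with derivative $-\hat G$. Let $\tilde\theta$ minimize $|\bar m(\theta)|$. Clip the entries of $m_i(\tilde\theta)$ to $[-\log N,\log N]$, and let $\hat\Omega$ be the mean outer product of the clipped vectors. With $\kappa=(\log N)^{-2}$, set

$$\hat\theta=\arg\min_\theta\ \bar m(\theta)'(\hat\Omega+\kappa I)^{-1}\bar m(\theta),\qquad
\hat V=\{\hat G'(\hat\Omega+\kappa I)^{-1}\hat G\}^{-1}.$$

Both minimizations are linear least squares problems. Within a level, no tuning choice depends on $s$.

## 6 Large sample properties

The distance between two laws is their total variation distance plus the distance between their values of $\theta$. The data may come from a sequence $P_N\to P$, with parameters $\theta_N$. The matrices $V_k$ are evaluated at $P$.

**Theorem 1 (Asymptotic normality).** *Let $P_N\to P$, where all these laws satisfy Assumption 1 and the assumptions named below.*

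1. *With no further assumption, the level 1 estimator satisfies $\sqrt N(\hat\beta-\beta_N)\xrightarrow{d}\mathcal N(0,V_1)$.*
2. *The level 2 estimator satisfies $\sqrt N(\hat\theta-\theta_N)\xrightarrow{d}\mathcal N(0,V_2)$. This holds with learner residuals under Assumption 4, and with series residuals under Assumption 2 with $s>d/4$.*
3. *Under Assumptions 2 and 3 with $s>d/2$, the level 3 estimator satisfies $\sqrt N(\hat\theta-\theta_N)\xrightarrow{d}\mathcal N(0,V_3)$.*

*In each case $\hat V\xrightarrow{p}V_k$.*

The proof is in Sections 9.2 and 9.3.

### 6.1 Optimality

Let $P$ have $\rho\ne0$ and satisfy Assumptions 1–3 with a constant smaller than $M$. Let $\mathcal B_N(\eta)$ be the set of laws that satisfy Assumptions 1–3, lie within distance $\eta$ of $P$, and have a first stage within $\delta_N$ of $g_P$ in supremum norm.

The last restriction amounts to handing the statistician a learner, namely $g_P$, with error at most $\delta_N$. The value $\delta_N=\infty$ means that there is no learner.

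For a continuous nondecreasing loss $L:[0,\infty]\to[0,1]$, define

$$\mathcal R_N(\eta)=\inf_{\check\theta}\ \sup_{P'\in\mathcal B_N(\eta)}\mathbb E_{P'}L\big(\sqrt N\,|\pi'(\check\theta-\theta(P'))|\big),$$

where the infimum is over all estimators.

**Theorem 2 (Exact local minimax risk).** *Suppose $\sqrt N\delta_N\to\infty$, and that one of the following cases holds:*

- *$k=1$: $s<d/4$ and $N^{1/4}\delta_N\to\infty$;*
- *$k=2$: $s<d/2$, and either $s>d/4$ or $N^{1/4}\delta_N\to0$;*
- *$k=3$: $s>d/2$.*

*Then, for every $\pi$ and with $\mathcal Z$ standard normal,*

$$\lim_{\eta\downarrow0}\liminf_{N}\mathcal R_N(\eta)=\lim_{\eta\downarrow0}\limsup_N\mathcal R_N(\eta)=\mathbb E\,L\big(\sigma_k(\pi)|\mathcal Z|\big).$$

The proof is in Section 9.4.

**Remark 1.** In the first case, $\rho$ cannot be estimated at rate $\sqrt N$ locally uniformly. The exponent $1/4$ in Assumption 4 is therefore sharp for $\rho$. When $s<d/2$, improving the learner from $o(N^{-1/4})$ to nearly $N^{-1/2}$ brings no further gain.

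**Remark 2.** The lower bounds concern the conditional mean model (3). They do not exclude gains from further restrictions, such as errors that are i.i.d. over time or a design density known to be smooth.

## 7 Comparison with the Orthogonal SLCF estimator

**Proposition 3.** *The ordering (2) holds. For $\beta_1$, the variance ratio in each of its last three inequalities is unbounded as the law and $M$ vary. If $RR'=I$, $\Sigma_u=\sigma_u^2I$ and $\Sigma_\omega=\sigma_\omega^2I$, all the matrices in (2) equal the variance of the within SLCF estimator.*

*Proof.* The $\mathcal I_k$ increase with $k$, so the $\sigma_k$ decrease. By Cauchy–Schwarz,

$$\psi\in\mathcal M_k,\quad\mathbb E[\psi S]=\pi\quad\Longrightarrow\quad\sigma_k^2(\pi)\le\mathbb E\psi^2.\tag{8}$$

The SLCF influence function is that of an IV estimator, so (8) applies to it with $k=0$. This proves (2).

For the ratios, take no covariates, $\mathbb E|g|^2=1$ and $\rho^2=\eta\in(0,1)$. Let $\Sigma_\omega=\{1+(1-\eta)\varsigma\}I$, where $\varsigma=\pm1$ is a function of $(u,W)$ with $\mathbb E[\varsigma\mid W]=0$. Then $\operatorname{Var}(\varepsilon\mid W)\succeq I$, so $V_0\ge1$. Each score below has $\mathbb E[\psi S']=(1,0)$.

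(a) Let $T=3$ and $e=g/|g|$, and let $J$ be a rotation by a right angle. Put $u=\varsigma J'e+\sqrt\eta\,\varsigma^*e$, where $\varsigma,\varsigma^*$ are fair signs independent of each other and of $W$. The score $g'\varepsilon-|g|\,\omega'Ju$ lies in $\mathcal M_1$ and has variance $3\eta+\eta^2$. Hence $V_1\le4\eta$.

(b) Let $T=2$, so that $V_1=V_0\ge1$. Let $u$ be a fair sign independent of $W$. Put $\varsigma=\varsigma_0(W)u$, where $\varsigma_0$ is a fair sign with $\mathbb E[\varsigma_0g]=0$. The score $g\varepsilon-\varsigma g\omega$ lies in $\mathcal M_2$ and has variance $3\eta$.

(c) Modify (b) by taking $u$ uniform on $[-1,1]$ and $\varsigma=\varsigma_0\operatorname{sign}(|u|-1/2)$. The same score lies in $\mathcal M_3$ and has variance at most $3\eta$. Take $v=(1,-1)'$. Every $\psi\in\mathcal M_2$ has $\mathbb E[\psi S'v]=\mathbb E[cg]$ and, by symmetry in $u$, $\mathbb E\psi^2\ge\mathbb Ec^2$. So $v'\mathcal I_2v\le1$ and $[V_2]_{\beta\beta}\ge1$.

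In the homoskedastic case, given $v_\beta$, set $v_\rho=-v_{\beta_1}$. Then $Hv=Zv_\beta\in\mathcal G$. In (6), take $\nu=0$ and $\lambda$ proportional to $Zv_\beta$. Minimizing over the constant of proportionality gives

$$v'\mathcal I_3v\le\frac{\mathbb E|Zv_\beta|^2}{\sigma_\omega^2+\rho^2\sigma_u^2}=v_\beta'\Sigma_o^{-1}v_\beta.$$

Hence $[V_3]_{\beta\beta}\succeq\Sigma_o$. ∎

In (b) and (c), both $\operatorname{Var}(\omega\mid u)$ and $\operatorname{Var}(\varepsilon\mid W)$ are constant. Reweighting the IV estimator gains nothing there.

## 8 Conclusions

The control function restriction carries information that IV estimators discard. How much of it can be recovered changes at smoothness $d/4$ and again at $d/2$, and a linear GMM estimator is optimal in each range. We have not determined the exact constants at the two boundary values. The tuning sequences were chosen for the asymptotic theory, and we have not studied their finite-sample performance.

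## 9 Appendix

### 9.1 Notation

The symbol $C$ denotes constants that do not depend on $N$, and $|\cdot|$ is the Euclidean or Frobenius norm. In sample expressions, a variable without an index is stacked over individuals. In Sections 9.2 and 9.3, population quantities refer to $P_N$ unless stated otherwise, while $\mathcal I_k$, $\mathcal M_k$, $\mathcal N_k$ and $\Pi$ refer to $P$.

A sequence is *negligible* if it is $o_p((\log N)^{-j})$ for every $j$. There are $O(\log N)$ moments, so negligible moment bounds may be summed over them.

Let $\mathcal G_K$ be the span of $\tau p$, and let $\Pi_K$ be the $L^2(P_N)$ projection on it. Under Assumption 2 we may suppose $s\le d$. Taylor's theorem then gives

$$g=g_K+r,\qquad g_K\in\mathcal G_K,\qquad\sup|r|\le CK^{-s/d}.$$

Both $K/N$ and $K^{-s/d}$ are negligible. So is $\sqrt NK^{-2s/d}$ if $s>d/4$, and so is $\sqrt NK^{-s/d}$ if $s>d/2$.

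We repeatedly use the following consequence of (3).

**(F)** If a stacked vector $z$ depends only on the $W_i$, then $z'u$ has conditional second moment at most $C|z|^2$. The same holds for $z'\omega$ if $z$ depends only on the $(X_i,W_i)$. Hence, for a projection matrix $Q$ depending on the $W_i$, the conditional mean of $|Qu|^2+|Q\omega|^2$ is at most $C\operatorname{rank}Q$.

### 9.2 Expansion of the moments

**Lemma 1.** *Let Assumption 3 hold, and let $Q$ be the sample projection on $\tau p$. For $a=a(X,W)$ with $|a|\le1$, put $\bar a=a-\Pi_Ka$.*

1. *$\sup|\bar a|\le C$.*
2. *$\mathbb E[1_{\mathcal A}|Q\bar a|^2]\le CK$, for an event $\mathcal A$ that depends only on the $W_i$ and has probability tending to one.*
3. *For fixed $a$, $\Pi_Ka\to\Pi a$ in $L^2(P)$.*

*Proof.* Under the uniform design, $\mathbb E|\tau f|^2=\operatorname{tr}(R'R)\int f^2$ whenever $\int f=0$. Under Assumption 3 the two sides agree up to a factor $M$.

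(1) Write $\Pi_Ka=\tau f$ with $\int f=0$, so that $\int f^2\le C$. For a cube $E$ of the series partition, the normal equation in the direction $f1_E$ is

$$\sum_{t,t'}(R'R)_{tt'}\,\mathbb E[f(w_t)(f1_E)(w_{t'})]=\mathbb E[a'\tau(f1_E)].$$

The diagonal terms sum to at least $C^{-1}\int_Ef^2$. Because the joint density is bounded, the other terms and the right side are at most $C\int_E|f|$ in absolute value. By Cauchy–Schwarz, the mean of $f^2$ over $E$ is at most $C$. Equivalence of norms on polynomials of fixed degree gives $\sup_E|f|\le C$.

(2) Let $\Psi_i$ be $\tau$ applied to a Lebesgue-orthonormal basis of the piecewise polynomials with integral zero. Then $\mathbb E\Psi_i'\Psi_i\succeq I/C$ and $|\Psi_i|^2\le CK$.

We use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1). For i.i.d. positive semidefinite $j\times j$ matrices with norm at most $B$ and mean at least $\mu I$, the sum of $N$ of them fails to dominate $N\mu I/2$ with probability at most $je^{-N\mu/(8B)}$. Thus $\mathcal A=\{\sum\Psi_i'\Psi_i\succeq NI/C\}$ has probability tending to one.

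On $\mathcal A$ we have $|Q\bar a|^2\le C|\sum\Psi_i'\bar a_i|^2/N$. The summands are independent and centered, with second moment at most $CK$.

(3) Fix a step function $f_0$ with $\|\tau f_0-\Pi a\|_{L^2(P)}\le\eta$, and put $\Delta=\Pi_Ka-\tau f_0$. For large $N$, $\Delta$ lies in $\mathcal G_K$, and it is uniformly bounded by (1). Therefore

$$\mathbb E_P|\Delta|^2=\mathbb E_{P_N}[(a-\tau f_0)'\Delta]+o(1)=\mathbb E_P[(\Pi a-\tau f_0)'\Delta]+o(1).$$

So $\limsup\|\Delta\|_{L^2(P)}\le\eta$, and $\eta$ is arbitrary. ∎

Define the population moment vector $\psi$ as follows. At level 1 it is $m(\beta_N)$. At level 2 it lists $1_D\varepsilon$ and $1_D\omega u'$. At level 3 it lists $1_D\varepsilon$, $\bar b'u$ and $\bar a'\omega$. Its entries lie in $\mathcal L$ and are uniformly bounded. Put $\Omega=\mathbb E\psi\psi'$ and $G=\mathbb E\psi S'$. At level 1 we delete the coordinate $\rho$ throughout.

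**Lemma 2.** *In each case of Theorem 1:*

1. *$\sqrt N\bar m(\theta_N)-N^{-1/2}\sum\psi_i-B_N$ is negligible. Here $B_N=0$, except with learner residuals, where the absolute entries of $B_N$ sum to $o_p(1)$.*
2. *$\hat G-G$ is negligible.*
3. *If $\tilde\theta-\theta_N$ is negligible, so is $\hat\Omega-\Omega$.*

*Proof.* Part (1) is trivial at level 1.

At level 2, put $\Delta_i=u_i-\hat u_i$. Then

$$(\varepsilon_i-\rho\hat u_i)\hat u_i'=\omega_iu_i'-\omega_i\Delta_i'+\rho\Delta_i\hat u_i'.\tag{9}$$

*Learner residuals.* Conditional Markov inequalities give $\sum|\Delta_i|^2=o_p(\sqrt N)$. Given the other folds, the sums of $1_D\omega_i\Delta_i'$ and $1_D\Delta_iu_i'$ over fold $b$ are centered. Their second moments, summed over $D$, are at most $CN\|\hat g_b-g\|_{L^2}^2$. They are thus negligible after division by $\sqrt N$. The remaining terms $-\rho N^{-1/2}\sum_i1_D\Delta_i\Delta_i'$ form $B_N$. Their absolute entries sum to at most $CN^{-1/2}\sum|\Delta_i|^2=o_p(1)$.

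*Series residuals.* Work with the individuals in $D$, and let $Q_D$ be the regression projection, of rank at most $CK$. For coordinate $j$,

$$\hat u_j=(I-Q_D)(u_j+r_j),\qquad\Delta_j=Q_Du_j-(I-Q_D)r_j.$$

By (F), $\mathbb E|\Delta_j|^2\le C(K+NK^{-2s/d})$. So the mean square of $\Delta$ is negligible. By (F) again, so is the normalized sum of the second term in (9). For the third term,

$$\Delta_j'\hat u_{j'}=-r_j'(I-Q_D)(u_{j'}+r_{j'}).$$

Its mean absolute value is at most $C(\sqrt NK^{-s/d}+NK^{-2s/d})$. This is negligible after division by $\sqrt N$, because $s>d/4$.

*Level 3.* We have $a^\perp=\bar a-Q\bar a$ and $\varepsilon-\rho x=\omega-\rho g$. Hence

$$(a^\perp)'(\varepsilon-\rho x)^\perp=\bar a'\omega-(Q\bar a)'\omega-\rho\,(a^\perp)'r .$$

By Lemma 1 and (F), the second term has second moment at most $CK$ on $\mathcal A$. The third is at most $CNK^{-s/d}$. Both are negligible after division by $\sqrt N$, because $s>d/2$. The same argument applies to $(b^\perp)'x^\perp=\bar b'u-(Q\bar b)'u+(b^\perp)'r$.

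For (2) and (3), note that every entry of $m_i$ and of its derivative is a product of two factors. Each factor differs from its bounded population counterpart by a negligible root mean square. The differences are combinations of $\Delta$, $Q\bar a$, $Q\bar b$, $Qu$, $Q\omega$, $(I-Q)r$ and terms of order $|\tilde\theta-\theta_N|$. By Cauchy–Schwarz, the products differ by a negligible mean absolute value. Chebyshev's inequality then replaces sample means by expectations.

For a moment with coefficient $a$ on $\omega$, the resulting row of $\hat G$ is $\mathbb E[a'H]$ up to a negligible term. At level 3 this uses $\mathbb E[\bar a'x]=\mathbb E[\bar a'u]+\mathbb E[\bar a'r]$ and $\mathbb E[\bar a'\tilde x]=0$. This proves (2).

For large $N$, clipping moves $m_i(\tilde\theta)$ closer to the bounded vector $\psi_i$. Passing to outer products therefore costs only a power of $\log N$, which proves (3). ∎

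### 9.3 Asymptotic normality

**Lemma 3.** *Let $\Lambda=(\Omega+\kappa I)^{-1}G$. Then $G'\Lambda\to\mathcal I_k$ and $\Lambda'\Omega\Lambda\to\mathcal I_k$.*

*Proof.* Convergence in total variation implies convergence in $L^1(P)$ of conditional expectations of bounded functions, taking bounded versions. Hence $g,u,\omega,\Sigma_u^{-1},\Sigma_\omega^{-1}$ converge boundedly in probability to their values at $P$.

Fix $v$, and put $F_N(\gamma)=2\gamma'Gv-\gamma'\Omega\gamma$. The vector $\Lambda v$ maximizes $F_N(\gamma)-\kappa|\gamma|^2$, with value $v'G'\Lambda v$.

*Upper bound.* Take $n\in\mathcal N_k$, with $f$ a step function if $k=3$. Define $n_N$ by the same formula under $P_N$, replacing $\nu_0$ by its residual on $(1,u)$ given $W$. By (7), $n_N$ is orthogonal to $\psi$ for large $N$. So for every $\gamma$,

$$F_N(\gamma)=2\mathbb E[\gamma'\psi\,(v'S+n_N)]-\mathbb E(\gamma'\psi)^2\le\mathbb E(v'S+n_N)^2.$$

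The right side converges to its value at $P$. By (6), $\limsup_N\sup_\gamma F_N(\gamma)\le v'\mathcal I_kv$.

*Lower bound.* Fix step functions $c,A,a,b$, with $A$ skew-symmetric at level 1. For large $N$ we can choose $\gamma$ so that $\gamma'\psi$ equals, according to the level,

$$c'\varepsilon+\varepsilon'Ax,\qquad c'\varepsilon+\omega'Au,\qquad\text{or}\qquad c'\varepsilon+\bar a'\omega+\bar b'u.$$

Here $|\gamma|^2=O(\log N)$, so $\kappa|\gamma|^2\to0$. These scores converge boundedly to their counterparts at $P$, by Lemma 1 at level 3.

The limits are dense in $\mathcal M_k$. For $k=2$ this is immediate, and for $k=1$ it follows from (4). For $k=3$, it follows because $\Pi b=\rho\Pi a$ implies

$$a'\omega+b'u=(\Pi a)'\varepsilon+(a-\Pi a)'\omega+(b-\Pi b)'u.$$

By (6), $\liminf v'G'\Lambda v\ge v'\mathcal I_kv$.

Together the two bounds give $v'G'\Lambda v\to v'\mathcal I_kv$ and $\kappa|\Lambda v|^2\to0$. Finally, $\Lambda'\Omega\Lambda=G'\Lambda-\kappa\Lambda'\Lambda$. ∎

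**Proof of Theorem 1.** We have $G'G\succeq\kappa G'\Lambda\succeq\kappa I/C$ for large $N$. By Lemma 2,

$$\tilde\theta-\theta_N=(\hat G'\hat G)^{-1}\hat G'\bar m(\theta_N)$$

is negligible. So is $\hat\Lambda-\Lambda$, where $\hat\Lambda=(\hat\Omega+\kappa I)^{-1}\hat G$. Hence $\hat V\xrightarrow{p}V_k$, and

$$\sqrt N(\hat\theta-\theta_N)=\hat V\Big\{N^{-1/2}\sum_i\Lambda'\psi_i+\Lambda'B_N+o_p(1)\Big\}.$$

The term $B_N$ occurs only at level 2. There $\Omega$ is block diagonal over $D$. By (5), its block for $D$ is at least $P_N(D)I/C$. The corresponding rows of $G$ have norm at most $CP_N(D)$. Thus the entries of $\Lambda$ are bounded, and $\Lambda'B_N=o_p(1)$.

The vectors $\Lambda'\psi_i$ are i.i.d., centered and bounded by a power of $\log N$. Their variance tends to $\mathcal I_k$. The Lindeberg theorem completes the proof. ∎

### 9.4 Proof of Theorem 2

The upper bound follows by applying Theorem 1 along a sequence of nearly least favorable laws with $\eta\to0$. If $N^{1/4}\delta_N\to0$, we use the learner $\hat g_b=g_P$. If $\sigma_k(\pi)=\infty$, the upper bound is trivial.

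For the lower bound, all population quantities refer to $P$. Fix $\eta>0$ and $v$ with $v'\mathcal I_kv<1$. By (6), there is $n_{\lambda,\nu}\in\mathcal N_k$ such that

$$U=v'S+n_{\lambda,\nu}\quad\text{has}\quad0<\sigma^2:=\mathbb EU^2\le1.$$

For $h\in\mathbb R$ put $\theta_h=\theta+hN^{-1/2}v$, with last entry $\rho_h$. We shall construct mixtures $\mathbb P_h$ of $N$-fold products of laws in $\mathcal B_N(\eta)$, all with parameter $\theta_h$, such that under $\mathbb P_0$

$$\log\frac{d\mathbb P_h}{d\mathbb P_0}=hY_N-\tfrac12h^2\sigma^2+o_p(1),\qquad Y_N\xrightarrow{d}\mathcal N(0,\sigma^2).\tag{10}$$

Given (10), the local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) states that every sequence of estimators satisfies

$$\sup_{F\text{ finite}}\liminf_N\max_{h\in F}\mathbb E_{\mathbb P_h}L\big(\sqrt N|\pi'(\check\theta-\theta_h)|\big)\ge\mathbb EL\big(|\pi'v|\,|\mathcal Z|/\sigma\big).$$

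The risk under a mixture is at most the largest risk under its components. Using $\sigma\le1$ and taking the supremum over $v$ proves the theorem. It remains to establish (10). Constants may now depend on $h$, $v$, $\lambda$ and $\nu$.

**The case $k=3$.** Take $\lambda=\tau f$ with $f$ smooth, and put $\Delta=hN^{-1/2}\lambda$. Multiply $P$ by the density

$$(1+\Delta'\Sigma_u^{-1}u)\big(1+\{hN^{-1/2}Hv-\rho_h\Delta\}'\Sigma_\omega^{-1}\omega\big)=1+hN^{-1/2}U+O(N^{-1}).$$

By the calculation in Step 2 below, this law lies in $\mathcal B_N(\eta)$ for large $N$ and has parameter $\theta_h$. A Taylor expansion of the log likelihood gives (10).

The remaining steps treat $k=1,2$.

**Step 1: random first stages.** Choose $\gamma>0$ with $(1+\gamma)s/d<1/4$ if $k=1$, and $(1+\gamma)s/d<1/2$ if $k=2$. Divide $[0,1]^d$ into $K_*\asymp N^{1+\gamma}$ equal dyadic cubes, called cells. Let $\ell\to\infty$ with $\ell\le\log N$. Put $\mu=\ell N^{-1/4}$ if $k=1$, and $\mu=0$ if $k=2$. We let $\ell$ grow so slowly that $\ell N^{-1/2}+\mu=o(\delta_N)$.

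Choose a smooth $\phi$, supported inside the unit cube, with these properties:

- $|\phi|\le1$ and $\int\phi=0$;
- $\phi^2=1$ outside a set of measure $O(1/\ell)$;
- its derivatives of order $j$ are $O(\ell^j)$.

A smoothed function equal to $+1$ on one half of the cube and $-1$ on the other will do.

Place a rescaled copy of $\phi$ in every cell, multiplied by an independent fair sign, and call the sum $f_1$. Let $f_2$ be an independent copy of $f_1$. Interpolation between the derivative bounds gives $\|f_j\|_{C^s}\le C(\ell K_*^{1/d})^s$. Put

$$\zeta=(f_1(w_t))_{t\le T},\qquad\chi=(f_2(w_t))_{t\le T},\qquad\Delta=h\ell N^{-1/2}R\zeta+\mu R\chi .$$

Then $\Delta=\tau(h\ell N^{-1/2}f_1+\mu f_2)$. By the choice of $\gamma$, the function in parentheses has $C^s$ norm $o(1)$. Also $\sup|\Delta|=o(\delta_N)$.

**Step 2: the laws.** Write $\nu=\nu_0+\Gamma\Sigma_u^{-1}u$. With $R^+$ a right inverse of $R$, put $b_1=R^+\lambda$ and $b_2=-R^+\nu_0/\rho$.

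Let $B(W)$ be the symmetric $T\times T$ matrix with zero diagonal that solves $RBR'=-\Gamma/(2\rho)$. It exists because $B\mapsto RBR'$ maps between spaces of equal dimension and is injective. Indeed, $RBR'=0$ implies $-2B_{tt'}=(e_t-e_{t'})'B(e_t-e_{t'})=0$. If $k=2$, then $B=0$.

Obtain $P^*$ from $P$ by averaging the density of $W$ over each product of cells, keeping the conditional law of $(y,X)$. By martingale convergence, $P^*\to P$ in total variation. Given the signs, multiply $P^*$ by $p_1p_2p_3$, where

$$
\begin{aligned}
p_1&=1+\ell^{-1}\zeta'b_1+h\ell^{-2}\chi'B\chi,\\
p_2&=1+\ell^{-1}\zeta'b_2+\Delta'\Sigma_u^{-1}u,\\
p_3&=1+\{hN^{-1/2}Hv-\rho_h\Delta\}'\Sigma_\omega^{-1}\omega .
\end{aligned}
$$

Each factor tends to one uniformly.

Under $P^*$, given their cells, $w_1,\dots,w_T$ are independent and uniform. For large $N$, the step functions $b_1$ and $B$ are constant on products of cells. Since $\int\phi=0$ and $B$ has zero diagonal, $p_1$ has conditional mean one given the cells. Thus $p_1$ is a density for $W$, and the law of the cells depends on neither $h$ nor the signs.

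The factors $p_2$ and $p_3$ are conditional densities for $X$ given $W$ and for $y$ given $(X,W)$. They satisfy

$$\mathbb E[p_2u\mid W]=\Delta,\qquad\mathbb E[p_3\omega\mid X,W]=hN^{-1/2}Hv-\rho_h\Delta.$$

Under the new law, the first stage is therefore $g+\Delta$, and the conditional mean of $y$ is $[x,\tilde x,u-\Delta]\theta_h$. So (3) holds exactly with parameter $\theta_h$.

The bounds in Assumptions 1–3 persist, because $P$ satisfies them with a smaller constant. For large $N$ the law lies in $\mathcal B_N(\eta)$, whatever the signs. Let $\mathbb P_h$ be the average of its $N$-fold product over the signs.

**Step 3: few individuals share cells.** Join each individual to the $T$ cells that it visits. In this bipartite multigraph, the bounded density gives the following bounds on expected numbers:

- at most $(CN/K_*)^j$ cycles through $j\ge1$ individuals, counting double edges as cycles;
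- at most $C_jN(N/K_*)^{j-1}$ connected sets of $j$ individuals;
- at most $CN^2/K_*=o(N)$ individuals who share a cell with another.

Since $N/K_*\asymp N^{-\gamma}$, there is a constant $j_0$ such that, with probability tending to one, the graph is a forest whose components contain at most $j_0$ individuals each. We condition on the cells and work on this event.

Different components involve different signs, so they are independent under $\mathbb P_h$. The conditional density of a component $\mathcal C$ is

$$\bar p_h(\mathcal C)=\mathbb E_{\rm signs}\prod_{i\in\mathcal C}(p_1p_2p_3)(O_i).$$

**Step 4: averaging over the signs.** Expand this product into its boundedly many monomials. Apart from the constant 1, the factors free of $h$ are linear in $\ell^{-1}\zeta$ or in $\mu\chi$. The factors that involve $h$ are of three types:

- (a) factors of order $N^{-1/2}$ that do not contain $\zeta$;
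- (b) factors of order $\ell N^{-1/2}$ that are linear in $\zeta$;
- (c) the terms $h\ell^{-2}B_{tt'}\chi_t\chi_{t'}$ with $t\ne t'$.

We claim that every monomial involving $h$ has average $O(N^{-1/2})$. This is clear if it contains a factor of type (a), or two of type (b). If it contains exactly one of type (b), its average vanishes unless it also contains a factor $\ell^{-1}\zeta$. These two factors together are $O(N^{-1/2})$.

Suppose the monomial contains factors of type (c). They come from distinct individuals, and each joins two distinct cells. These edges form a nonempty forest, which has at least two leaves. The average vanishes unless the sign of $f_2$ at each leaf appears again. Outside type (c), $\chi$ always carries the factor $\mu$. The average is therefore $O(\ell^{-2}\mu^2)=O(N^{-1/2})$. This proves the claim.

Since $\bar p_0=1+o(1)$, it follows that

$$\bar p_h(\mathcal C)/\bar p_0(\mathcal C)=1+N^{-1/2}U_h(\mathcal C),\qquad|U_h(\mathcal C)|\le C.\tag{11}$$

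Call a component *regular* if it consists of one individual and $\zeta_t^2=\chi_t^2=1$ for all $t$. In that case

$$\mathbb E_{\rm signs}[\zeta\zeta']=I,\qquad\mathbb E_{\rm signs}[(\chi'B\chi)\chi\chi']=2B.$$

A monomial with any further factor beyond those required in the claim has average $o(N^{-1/2})$. The others, divided by $hN^{-1/2}$, contribute the following, up to $o(1)$.

| Monomial | Contribution |
|---|---|
| the term $Hv$ in $p_3$ | $v'S$ |
| $b_1$ with the type (b) term of $p_2$ | $\lambda'\Sigma_u^{-1}u$ |
| $b_1$ with the type (b) term of $p_3$ | $-\rho\lambda'\Sigma_\omega^{-1}\omega$ |
| $b_2$ with the type (b) term of $p_3$ | $\nu_0'\Sigma_\omega^{-1}\omega$ |
| $B$ with the terms $\mu\chi$ of $p_2$ and $p_3$ | $(\Gamma\Sigma_u^{-1}u)'\Sigma_\omega^{-1}\omega$ |

These contributions sum to $U$. Hence $U_h(\{i\})=hU(O_i)+o(1)$, uniformly over regular components.

**Step 5: local asymptotic normality.** By Step 3 and the choice of $\phi$, all but $o_p(N)$ individuals form regular components. Given the signs, the $O_i$ are i.i.d. from a law that tends to $P$ in total variation, and $U$ is bounded. Therefore, under $\mathbb P_0$,

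$$N^{-1}\sum_{\mathcal C}U_h(\mathcal C)U_{h'}(\mathcal C)\xrightarrow{p}hh'\sigma^2 .$$

By boundedness, the conditional expectation of the left side given the cells has the same limit.

Given the cells, the $U_h(\mathcal C)$ are independent and uniformly bounded. They are centered, because (11) is a ratio of conditional densities. The Lindeberg theorem gives

$$Y_N:=N^{-1/2}\sum_{\mathcal C}U_1(\mathcal C)\xrightarrow{d}\mathcal N(0,\sigma^2).$$

Moreover, $N^{-1/2}\sum_{\mathcal C}\{U_h(\mathcal C)-hU_1(\mathcal C)\}$ has conditional variance $o_p(1)$. Taking logarithms in (11), expanding to second order and summing over components gives (10). ∎

## References

Ai, C. and X. Chen (2012). The semiparametric efficiency bound for models of sequential moment restrictions containing unknown functions. *Journal of Econometrics* 170.

Avila Márquez, M. (2025). Weak instrumental variables due to ignored nonlinearities in panel data: An Orthogonal Super Learner Control Function estimator. arXiv:2504.03228.

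Baiardi, A., P. S. Clarke, A. A. Naghi and A. Polselli (2026). Double machine learning for static panel data with instrumental variables: New method and applications. arXiv:2603.20464.

Balakrishnan, S., E. H. Kennedy and L. Wasserman (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Baltagi, B. H. and D. Li (2002). Series estimation of partially linear panel data models with fixed effects. *Annals of Economics and Finance* 3.

Cattaneo, M. D., M. Jansson and W. K. Newey (2018). Alternative asymptotics and the partially linear model with many regressors. *Econometric Theory* 34.

Chamberlain, G. (1987). Asymptotic efficiency in estimation with conditional moment restrictions. *Journal of Econometrics* 34.

Chen, J., D. L. Chen and G. Lewis (2020). Mostly harmless machine learning: Learning optimal instruments in linear IV models. arXiv:2011.06158.

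Chernozhukov, V., D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey and J. Robins (2018). Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal* 21.

Donald, S. G., G. W. Imbens and W. K. Newey (2003). Empirical likelihood estimation and consistent tests with conditional moment restrictions. *Journal of Econometrics* 117.

Donald, S. G. and W. K. Newey (1994). Series estimation of semilinear models. *Journal of Multivariate Analysis* 50.

Gu, Y. (2026). Optimal use of a black-box learner in semiparametric estimation. arXiv:2607.21541.

Meng, A. (2026). Weak-instrument inference and model diagnostics in double machine learning for linear instrumental variable models. arXiv:2611.10863.

Newey, W. K. (1990). Efficient instrumental variables estimation of nonlinear models. *Econometrica* 58.

Ritov, Y. and P. J. Bickel (1990). Achieving information bounds in non and semiparametric models. *Annals of Statistics* 18.

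Robins, J. M. and Y. Ritov (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine* 16.

Robins, J., E. Tchetgen Tchetgen, L. Li and A. van der Vaart (2009). Semiparametric minimax rates. *Electronic Journal of Statistics* 3.

Scheidegger, C., Z. Guo and P. Bühlmann (2025). Inference for heterogeneous treatment effects with efficient instruments and machine learning. arXiv:2503.03530.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* 12.

van der Vaart, A. W. and J. A. Wellner (1996). *Weak Convergence and Empirical Processes*. Springer.

Young, E. H. and R. D. Shah (2024). ROSE random forests for robust semiparametric efficient estimation. arXiv:2410.03471.
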